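\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}

\title{Data tilting confidence intervals for the tail index without a bias condition, under complete and randomly right-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data tilting inference on the tail index of a heavy-tailed distribution is considered for complete and randomly right-censored data. The known $\chi^2_1$ limit requires the number $k$ of upper order statistics to satisfy $\sqrt k\,A(n/k)\to0$, where $A$ is the unknown second-order function. A modified statistic is constructed that has this limit for every intermediate sequence $k$, provided the second-order parameter is negative. More generally, when the tail has $m$ correction terms with unknown and unrelated exponents, a data-driven confidence interval is obtained with asymptotically exact coverage and length of optimal order. For tails with a full expansion, such as the generalized Pareto, Burr, Fr\'echet and Student tails, every $k\le n^{1-\epsilon}$ is allowed, and length $\OP(n^{-1/2+\epsilon})$ is reached for any given $\epsilon>0$. Matching lower bounds are proved. No second-order condition is placed on the censoring distribution.
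\end{abstract}

\section{Introduction}

The risk carried by a heavy-tailed variable is governed by its tail index $\alpha$, on which estimates of high quantiles and of small exceedance probabilities depend. General accounts are given by \citet{Bei04} and \citet{dHF}. Inference on $\alpha$ rests on the $k$ largest of $n$ observations. Increasing $k$ lowers the variance, but it brings in a bias of order $A(n/k)$, where the unknown function $A$ measures the departure of the tail from a Pareto tail.

Likelihood ratio methods \citep{Owen} give confidence regions without a variance estimate. For the tail index, empirical likelihood was studied by \citet{LuPeng} and \citet{LiQi}. \citet{PengQi} applied data tilting to high quantiles. \citet[Theorem~1]{ADB} obtained a $\chi^2_1$ limit for the data tilting statistic of the tail index, and also proposed regions for censored data. These limits require $\sqrt k\,A(n/k)\to0$. The condition involves an unknown function, and it forces the interval to be of larger order than the error of the best Hill estimator.

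Several works address the bias. Its leading term is removed by the estimators of \citet{FH99}, \citet{Bei99} and \citet{CGP}. For censored data, see \citet{EFG} on the bias and \citet{BMV} on its reduction. \citet{FdV} build normal intervals at the optimal sample fraction, which can be estimated in Hall's model $A(t)\sim ct^\rho$ \citep{DK,DdHPdV}. The bias-corrected empirical likelihood of \citet{LN} has a $\chi^2_1$ limit, but again under a condition that makes the bias negligible. Coverage that is uniform over a class is studied by \citet{Drees}, \citet{CK} and \citet{SW}. The closest result we know is due to \citet{Zhou}, who projects out a fixed number of bias terms for complete data. There the exponents are multiples of one parameter lying in a known range, and $k$ is chosen from a known bound on the exponent of the remainder. The asymptotic coverage is at least nominal, uniformly over the class, and the lower bound on the length is attained up to a diverging factor.

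The present work removes the bias condition from the theorem of \citet{ADB}. We keep their tilting criterion, but we weight the constraint and choose the threshold by a stopping rule. The resulting statistic has an exact $\chi^2_1$ limit in the presence of any given number of bias terms. Their exponents may be unrelated, no bound on them is supplied, and the data may be censored. The length of the interval has the best possible order, with no logarithmic or other diverging factor. As in \citet{ADB}, and unlike in \citet{Zhou}, limits are taken at a fixed distribution. Our lower bounds hold for this same notion of validity.

Section~\ref{sec2} contains the construction and the results for complete data, and Section~\ref{sec3} extends them to censored data. Lower bounds are given in Section~\ref{sec4} and examples in Section~\ref{sec5}. Section~\ref{sec6} concludes, and the appendix contains the proofs.

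\section{Confidence interval for the tail index}\label{sec2}

Let $X_1,\dots,X_n$ be independent non-negative variables with cdf $F$. Throughout, $\bar F=1-F$ is regularly varying with index $-\alpha<0$, written $\bar F\in\mathcal R_{-\alpha}$, and $k=k_n$ is an intermediate sequence: $k\to\infty$ and $k/n\to0$. With $U=(1/\bar F)^{\leftarrow}$, the second-order condition is, in its standard form,
\begin{equation}\label{so}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^{1/\alpha}}{A(t)}=x^{1/\alpha}\,\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
where $\rho\le0$ and $A$ has constant sign and tends to $0$. For a probability vector $w$, let $\DD(w)=\sum_{i=1}^nw_i\log(nw_i)$. The statistic of \citet{ADB} is the minimum of $2n\DD(w)$ subject to
\begin{equation}\label{old}
\sum_{i:\,X_i>X_{n,n-k}}w_i\{1-\alpha\log(X_i/X_{n,n-k})\}=0,
\end{equation}
where $X_{n,n-k}$ is the $(k+1)$-th largest observation. Their Theorem~1 states that it tends in law to $\chi_1^2$ if \eqref{so} holds and $\sqrt k\,A(n/k)\to0$.

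For an integer $m\ge1$, we say that $F$ satisfies $(\mathrm E_m)$ if
\[
\log\bar F(x)=c_0-\alpha\log x+\sum_{j=1}^{m-1}c_jx^{-\tau_j}+B(x),\qquad |B|\in\mathcal R_{-\tau_m},
\]
where $0<\tau_1<\dots<\tau_m$, the coefficients $c_1,\dots,c_{m-1}$ are non-zero, and $B$ is eventually of constant sign. None of these quantities is known, and $F$ need not be continuous. Condition \eqref{so} with $\rho<0$ implies $(\mathrm E_1)$; see Corollary~\ref{cor}. We say that $F$ satisfies $(\mathrm E_\infty)$ if it satisfies every $(\mathrm E_m)$ and $\tau_m\to\infty$.

Fix $m\in\{1,2,\dots,\infty\}$. The statistic is built in three steps. So that the formulas can be reused in Section~\ref{sec3}, we write $(Z_i,\delta_i)=(X_i,1)$.

\medskip
\noindent\textit{The threshold.} For an integer $t$, let
\[
N_t=\#\{i:Z_i>e^t\},\qquad
\hat h_t=\sum_{i:\,e^t<Z_i\le e^{t+1}}\frac{\delta_i}{\#\{j:Z_j\ge Z_i\}}.
\]
The Nelson--Aalen increment $\hat h_t$ estimates $\alpha$, with a bias that behaves like a sum of geometric sequences in $t$ with ratios $z_j=e^{-\tau_j}$. Form the $\mu\times\mu$ Hankel matrix
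\[
\hat M_{t,\mu}=\big(\hat h_{t-2\mu+i+j}-\hat h_{t-2\mu+i+j+1}\big)_{0\le i,j<\mu},
\]
and let $\sigma(\cdot)$ denote the smallest singular value. Put $T_0=\min\{t\ge1:N_t\le k\}$, $\mu_t=\min\{m,\lfloor(t-T_0)/2\rfloor\}$ and
\begin{equation}\label{stop}
T=\min\big\{t\ge T_0+2:\ \sqrt{N_t}\,\sigma(\hat M_{t,\mu_t})\le1\big\},\qquad \mu=\mu_T,\qquad N=N_T.
\end{equation}
The level $T$ is finite because $N_t=0$ for large $t$.

\medskip
\noindent\textit{The filter.} Identify a polynomial of degree less than $\mu$ with its vector of coefficients in $\mathbb R^\mu$, and let $\|\cdot\|$ be the Euclidean norm. Let $Q$ be the unique such polynomial that minimizes
\begin{equation}\label{ridge}
N\|\hat M_{T,\mu}Q\|^2+\|Q\|^2\qquad\text{subject to }Q(1)=1.
\end{equation}
Define
\begin{equation}\label{filter}
\hat z=N^{-1/(2T)},\qquad P(z)=(z-\hat z)\,Q(z)^2=\sum_{l=0}^{2\mu-1}p_lz^l.
\end{equation}

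\noindent\textit{The tilting.} Let $V_i=(\log Z_i-T)_+$ and
\[
K(v)=\frac{p_l\,N}{\#\{j:V_j\ge v\}}\qquad\text{for }l<v\le l+1,\quad 0\le l<2\mu,
\]
with $K=0$ outside $(0,2\mu]$. If $N_{T+2\mu}=0$, take $K\equiv0$. For real $a$, set
\[
\phi_i=\int_0^{V_i}K(v)\,dv,\qquad \psi_i(a)=\delta_iK(V_i)-a\phi_i,
\]
\begin{equation}\label{stat}
\LL_m(a)=\min\Big\{2n\DD(w):\ w_i\ge0,\ \sum_{i=1}^nw_i=1,\ \sum_{i=1}^nw_i\psi_i(a)=0\Big\},
\end{equation}
with $\min\emptyset=\infty$. Constraint \eqref{old} corresponds to $T=\log X_{n,n-k}$ and $K=\one_{(0,\infty)}$.

\medskip
The construction works as follows. The $j$-th bias term enters the constraint multiplied by $P(z_j)$. If this term is much larger than the noise, then $Q(z_j)$ is small, and squaring $Q$ pushes the term below the noise. If it is comparable with the noise, then $e^{-\tau_jT}\approx N^{-1/2}$, so that $\hat z\approx z_j$ and the first factor of $P$ removes it. The rule \eqref{stop} makes the remaining terms negligible. Finally, $T$ and $P$ do not use the values of the observations above $e^T$, so choosing them from the data does not alter the limit law.

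Several ingredients are borrowed. Annihilating geometric sequences through a Hankel matrix is Prony's method, which also underlies the transformation of \citet{Shanks}. Sequential choices of the threshold appear in \citet{DK} and \citet{GH}. Reading an exponent from the level at which bias and noise balance is an idea of \citet{DdHPdV}. The square in \eqref{filter} plays the role of the orthogonalization with respect to the exponent in \citet[Section~6]{Zhou}.

We consider two alternative assumptions, in which $u_n=\inf\{x:\bar F(x)\le k/n\}$.
\begin{itemize}
\item[(H1)] $m$ is finite and $F$ satisfies $(\mathrm E_m)$.
\item[(H2)] For some integer $0\le\nu<m$, some $0<\tau_1<\dots<\tau_\nu$ and some non-zero $c_1,\dots,c_\nu$,
\[
\sqrt k\,\Big\{\log\frac{\bar F(u_nx)}{\bar F(u_n)}+\alpha\log x-\sum_{j=1}^{\nu}c_ju_n^{-\tau_j}(x^{-\tau_j}-1)\Big\}\to0
\]
locally uniformly in $x\in(0,\infty)$.
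\end{itemize}
Assumption (H1) places no restriction on the intermediate sequence $k$. Assumption (H2) restricts only what remains after $\nu$ power terms, and for $m=\infty$ no bound on $\nu$ is needed.

\begin{theorem}\label{th1}
Assume {\rm(H1)} or {\rm(H2)}. With probability tending to one, the minimum defining $\LL_m(\alpha)$ is attained at weights $w_i\propto\exp\{\lambda\psi_i(\alpha)\}$ for some real $\lambda$. Moreover,
\[
\LL_m(\alpha)\xrightarrow{\mathcal D}\chi_1^2 .
\]
\end{theorem}

Hence, if $q_\theta$ is the upper $\theta$-quantile of $\chi^2_1$, the region
\[
I_m(\theta)=\{a:\LL_m(a)\le q_\theta\}
\]
covers $\alpha$ with probability tending to $1-\theta$. To describe its length under $(\mathrm E_m)$ with $m<\infty$, we balance the last term of the expansion against the noise:
\begin{equation}\label{rate}
t_n^*=\max\{t\in\mathbb N:\ n\bar F(e^t)B(e^t)^2\ge1\},\qquad r_n=|B(e^{t_n^*})|.
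\end{equation}
Then $r_n=n^{-\tau_m/(\alpha+2\tau_m)+o(1)}$.

\begin{theorem}\label{th2}
Assume {\rm(H1)} or {\rm(H2)}, and let $\liminf\log k/\log n>0$. With probability tending to one, $I_m(\theta)$ is a compact interval. Its length is $\OP(k^{-1/2}+r_n)$ under {\rm(H1)} and $\OP(k^{-1/2})$ under {\rm(H2)}.
\end{theorem}

If instead $\log k=o(\log n)$, both theorems hold with $\hat z$ replaced by $0$.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] If \eqref{so} holds with $\rho\le0$ and $\sqrt k\,A(n/k)\to0$, then {\rm(H2)} holds with $\nu=0$, for every $m$.
\item[(b)] If \eqref{so} holds with $\rho<0$, then $(\mathrm E_1)$ holds with $\tau_1=\alpha|\rho|$. Thus $\LL_1(\alpha)\xrightarrow{\mathcal D}\chi^2_1$ for every intermediate sequence. Moreover, $r_n=o(k^{-1/2})$ for every intermediate $k$ such that $\sqrt k\,A(n/k)\to0$.
\item[(c)] Under $(\mathrm E_m)$ with $m<\infty$, the choice $k=\lfloor n/\log n\rfloor$ gives $\PP(\alpha\in I_m(\theta))\to1-\theta$ and $|I_m(\theta)|=\OP(r_n)$.
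\item[(d)] Under $(\mathrm E_\infty)$, $\LL_\infty(\alpha)\xrightarrow{\mathcal D}\chi^2_1$ whenever $k\le n^{1-\epsilon}$ for some $\epsilon>0$. For $0<\epsilon<1/2$, the choice $k=\lfloor n^{1-2\epsilon}\rfloor$ gives $|I_\infty(\theta)|=\OP(n^{-1/2+\epsilon})$.
\end{itemize}
\end{corollary}

By (a), Theorem~\ref{th1} applies whenever Theorem~1 of \citet{ADB} does. By (b) and (c), when $\rho<0$ the interval $I_1(\theta)$ needs no knowledge of $F$, and its length is of smaller order than $k^{-1/2}$ for every $k$ that their theorem allows. Each further term of the expansion gains a power of $n$.

\section{Confidence interval for the tail index under randomly right-censored data}\label{sec3}

\textbf{Framework and notation.} Let $Y_1,\dots,Y_n$ be independent variables with values in $[0,\infty]$ and cdf $G$, independent of the $X_i$. The data are now $Z_i=\min(X_i,Y_i)$ and $\delta_i=\one\{X_i\le Y_i\}$, and $\bar H=\bar F\bar G$ is the survival function of $Z_i$. We assume only that
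\begin{equation}\label{dom}
\bar G(x)>0\ \text{ for all }x,\qquad \liminf_{x\to\infty}\bar G(2x)/\bar G(x)>0.
\end{equation}
This covers complete data and the usual model $\bar G\in\mathcal R_{-\beta}$ of \citet{EFG} and \citet{ADB}, however large $\beta$ is. It does not require the proportion of uncensored extremes to converge.

The quantity estimated by $\hat h_t$ depends on $F$ alone, so $G$ contributes no bias. We therefore keep the definitions \eqref{stop}--\eqref{stat} unchanged.

\begin{theorem}\label{th3}
Assume \eqref{dom}, and replace $\bar F$ by $\bar H$ in the definitions of $u_n$ and $t_n^*$. Then Theorems~\ref{th1} and~\ref{th2} and parts {\rm(c)} and {\rm(d)} of Corollary~\ref{cor} hold for the censored sample. If $\bar G\in\mathcal R_{-\beta}$ with $\beta\ge0$, then
\[
r_n=n^{-\tau_m/(\alpha+\beta+2\tau_m)+o(1)}.
\]
\end{theorem}

\section{Optimality of the length}\label{sec4}

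Fix $G$ satisfying \eqref{dom}. It may be known, and it may correspond to complete data. A sequence of confidence intervals $J_n$ is called \emph{valid} on a class if $\liminf_n\PP_F(\alpha(F)\in J_n)\ge1-\theta$ for each fixed $F$ in the class. No uniformity is required, so minimax bounds such as those of \citet{HW} and \citet{Drees} do not apply directly. We use their change of index beyond a high level, and repeat it along a sparse sequence of sample sizes in the manner of the classical gliding hump argument.

\begin{theorem}\label{th4}
Let $0<\theta<1/2$ and $0<\eta<1-2\theta$. In each case below, if $J_n$ is valid on $\mathcal C$, there exist $F\in\mathcal C$ and $\xi>0$ such that
\[
\liminf_{n\to\infty}\PP_F\big(|J_n|\ge\ell_n(F,\xi)\big)\ge1-2\theta-\eta .
\]
\begin{itemize}
\item[(i)] $\mathcal C$ is defined by $(\mathrm E_m)$ with $m<\infty$, and $\ell_n(F,\xi)=\xi\,r_n(F)$.
\item[(ii)] $\mathcal C$ is defined by $(\mathrm E_\infty)$, and $\ell_n(F,\xi)=n^{-1/2+\xi}$.
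\item[(iii)] $\mathcal C$ is defined by \eqref{so} with $\rho=0$, and $\ell_n(F,\xi)=\xi$.
\end{itemize}
In cases {\rm(i)} and {\rm(ii)}, given any continuous $F_0\in\mathcal C$, one can take $F$ with $\bar F(x)=C\bar F_0(x)^b$ for large $x$, where $C>0$ and $1\le b\le1+\eta$.
\end{theorem}

Thus no valid interval can replace $\OP(r_n)$ by $\oP(r_n)$ in Corollary~\ref{cor}(c). Taking $F_0$ in $(\mathrm E_\infty)$ shows that this remains impossible if shortness is asked for only at tails with a full expansion. The order $m$ is therefore a genuine modelling choice. Likewise, the fixed $\epsilon$ in Corollary~\ref{cor}(d) cannot be replaced by a sequence tending to $0$. Finally, the restriction to $\rho<0$ cannot be dropped: for $\rho=0$, no interval is both valid and of vanishing length at every $F$.

\section{Examples}\label{sec5}

We first consider the two designs simulated by \citet{ADB}. Both satisfy $(\mathrm E_\infty)$ and \eqref{dom}.
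\begin{itemize}
\item[]\textbf{Example 1:} $\bar F(x)=(1+x/\alpha)^{-\alpha}$ and $G(x)=\exp(-x^{-\beta})$. Here $\tau_j=j$ and $r_n\asymp n^{-m/(\alpha+\beta+2m)}$. For $\alpha=1.25$ and $\beta=0.5$, the exponent is about $0.27$, $0.35$ and $0.39$ for $m=1,2,3$.
\item[]\textbf{Example 2:} $\bar F(x)=1/(1+x^{\alpha})$ and $\bar G(x)=1/(1+x^{\beta})$. Here $\tau_j=j\alpha$ and $r_n\asymp n^{-m\alpha/(\alpha+\beta+2m\alpha)}$. For $\alpha=0.85$ and $\beta=0.5$, the exponent is about $0.28$, $0.36$ and $0.40$ for $m=1,2,3$.
\end{itemize}
More generally, let $\bar F(x)=x^{-\alpha}g(x^{-\tau})$ for $x>0$, with $\tau>0$, $\bar F(0)=1$, and $g$ positive and analytic on $[0,\infty)$. The Burr, Fr\'echet and absolute Student distributions have this form. The Taylor series of $\log g$ at $0$ does not terminate, because $\log g(y)\sim-(\alpha/\tau)\log y$ as $y\to\infty$. Hence $(\mathrm E_\infty)$ holds with $\tau_j\ge j\tau$, and Corollary~\ref{cor}(d) applies.

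\section{Conclusion and perspectives}\label{sec6}

A weighted constraint and a stopping rule free the data tilting statistic from the bias condition, for complete as well as censored data. The resulting intervals have asymptotically exact coverage, and their length has the optimal order for every order of the tail expansion.

Some questions remain. Our results are asymptotic and pointwise in $F$, and we have not studied finite samples. The constants are not optimized and can be expected to grow quickly with $m$. The grid $e^t$ also depends on the unit of measurement, although the limit law and the rates do not. Expansions with repeated exponents, and models with covariates, are not treated here.

\section{Appendix: Proofs of the theorems and corollary}

We work in the framework of Section~\ref{sec3}. Taking $Y_i=\infty$ gives the statements of Section~\ref{sec2}. Levels $t$ are integers, and $c,C$ denote positive constants that do not depend on $n$ or $t$.

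\subsection{Preliminaries}

Let $n_t=n\bar H(e^t)=\mathbb EN_t$. By regular variation of $\bar F$ and \eqref{dom}, there is $\kappa$ such that, for large $t$,
\begin{equation}\label{ratio}
e^{-\kappa}\le n_{t+1}/n_t\le e^{-\alpha/2}.
\end{equation}
Let $t_n^0=\lceil\log u_n\rceil$, the first level with $n_t\le k$. Then $t_n^0\to\infty$ and $n_{t_n^0}\asymp k$. By \eqref{ratio} and Chebyshev's inequality,
\begin{equation}\label{start}
\PP(|T_0-t_n^0|\le1)\to1.
\end{equation}
Under (H1), put $x_t=\sqrt{n_t}\,|B(e^t)|$. For large $t$ we have $c\le x_{t+1}/x_t\le e^{-\tau_m}$. Hence $t_n^*\to\infty$, $x_{t_n^*}\asymp1$, and for large $t$ and $n$,
\begin{equation}\label{xt}
x_t\ge e^{\tau_m(t_n^*-t)}\ \text{ if }t\le t_n^*,\qquad x_t\le e^{-\tau_m(t-t_n^*-1)}\ \text{ if }t>t_n^*.
\end{equation}
Set $t_n=\max(t_n^0,t_n^*)$ under (H1) and $t_n=t_n^0$ under (H2). Then
\begin{equation}\label{ntn}
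n_{t_n}\asymp\min(k,r_n^{-2})\ \text{ under (H1)},\qquad n_{t_n}\asymp k\ \text{ under (H2)},
\end{equation}
and $n_{t_n}\to\infty$ in both cases.

For real $s$, define
\[
\Gamma(s)=-\log\bar F(e^s),\qquad \Lambda(s)=\int_{[0,e^s]}\frac{dF(x)}{\bar F(x-)},
\]
and put $h_t=\Lambda(t+1)-\Lambda(t)$ and $D_t=\hat h_t-h_t$. The measures $d\Gamma$ and $d\Lambda$ have the same continuous part, and their atoms satisfy $\Delta\Lambda=1-e^{-\Delta\Gamma}$. So on any bounded interval $J$,
\begin{equation}\label{jumps}
0\le\int_J(d\Gamma-d\Lambda)\le\tfrac12\,\sup_J\Delta\Gamma\,\int_Jd\Gamma .
\end{equation}
As $t\to\infty$, $\Gamma(t+v)-\Gamma(t)\to\alpha v$ locally uniformly in $v$. The jumps therefore tend to $0$, and
\begin{equation}\label{Lam}
\Lambda(t+v)-\Lambda(t)\to\alpha v\quad\text{locally uniformly in }v.
\end{equation}

Let $\mathcal F_s$ be generated by the vectors $\one\{Z_i\le e^s\}(1,Z_i,\delta_i)$, $i\le n$. Given $\mathcal F_t$, the $N_t$ pairs with $Z_i>e^t$ are independent, with the law of $(Z_1,\delta_1)$ given $Z_1>e^t$. We use the standard fact \citep[Chapters~1 and~2]{FlHa} that
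\[
\mathcal M_i(ds)=\delta_i\one\{\log Z_i\in ds\}-\one\{\log Z_i\ge s\}\,d\Lambda(s)
\]
defines orthogonal square integrable martingales with $d\langle\mathcal M_i\rangle=\one\{\log Z_i\ge s\}(1-\Delta\Lambda)\,d\Lambda$.

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(i)] For large $t$ and all $n$, there is a variable $\tilde D_t$ with $\mathbb E\tilde D_t^2\le C/n_t$ and $\PP(D_t\ne\tilde D_t)\le C/n_t$.
\item[(ii)] Let $t=t(n)\to\infty$ be non-random with $n_t\to\infty$, and fix an integer $d\ge1$. For $0<v\le d$ and $0\le l<d$, put
\[
R(v)=\#\{i:\log Z_i\ge t+v\},\qquad g(v)=\frac{\bar H(e^t)}{\PP(\log Z_1\ge t+v)},\qquad
\zeta_{il}=\int_{(l,l+1]}g(v)\,\mathcal M_i(t+dv).
\]
Given $\mathcal F_t$, the $N_t$ vectors $\zeta_i=(\zeta_{il})_{l<d}$ with $Z_i>e^t$ are iid, centred and bounded by a constant. Their covariance matrix $\Sigma_t$ is non-random and diagonal, and for large $n$ its $l$-th entry lies between $\alpha/2$ and $h_{t+l}\,n_t/n_{t+l+1}\le C$. Moreover,
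\begin{equation}\label{lin}
\sup_{0<v\le d}\Big|\frac{N_t}{R(v)}-g(v)\Big|=\oP(1),\qquad
\sqrt{N_t}\,D_{t+l}=\frac1{\sqrt{N_t}}\sum_i\zeta_{il}+\oP(1).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $\mathcal M=\sum_i\mathcal M_i$.

(i) Take $\tilde D_t=\int_{(0,1]}\one\{R(v)\ge n_{t+1}/2\}R(v)^{-1}\mathcal M(t+dv)$. Then $\mathbb E\tilde D_t^2\le2h_t/n_{t+1}$. Also $\tilde D_t=D_t$ unless $N_{t+1}<n_{t+1}/2$, an event of probability at most $4/n_{t+1}$. Now use \eqref{ratio} and \eqref{Lam}.

(ii) On $(l,l+1]$ we have $1\le g\le n_t/n_{t+l+1}\le e^{\kappa d}$, so $\zeta_i$ is bounded. Its coordinates are martingale increments over disjoint intervals, with conditional variances $\int_{(l,l+1]}g(v)\{1-\Delta\Lambda(t+v)\}\,\Lambda(t+dv)$. This gives the claims on $\Sigma_t$.

Since $N_t/n_t\to1$ in probability, the first part of \eqref{lin} follows from the Dvoretzky--Kiefer--Wolfowitz inequality applied given $\mathcal F_t$. On $\{R(d)>0\}$, the remainder in the second part equals
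\[
N_t^{-1/2}\int_{(l,l+1]}\one\{R>0\}\,(N_t/R-g)\,\mathcal M(t+dv).
\]
As $R\le N_t$, its predictable variation is at most $h_{t+l}\sup|N_t/R-g|^2=\oP(1)$. The remainder is therefore $\oP(1)$, by Lenglart's inequality.
\end{proof}

We next describe the bias. Recall that $z_j=e^{-\tau_j}$.
\begin{itemize}
\item Under (H1), let $a_j(t)=(1-z_j)c_je^{-\tau_jt}$ for $j<m$ and $a_m(t)=(1-z_m)B(e^t)$. Put $\varepsilon_\mu(t)=|a_\mu(t)|$. The next lemma is understood as $t\to\infty$.
\item Under (H2), let $a_j(t)=(1-z_j)c_je^{-\tau_jt}$ for $j\le\nu$. For $j>\nu$, let $a_j\equiv0$ and choose any $z_j\in(0,1)$ so that all the $z_j$ are distinct. Put $\varepsilon_\mu(t)=|a_\mu(t)|+k^{-1/2}$. The next lemma is understood as $n\to\infty$ with $t=t_n^0+O(1)$.
\end{itemize}
Define $M_{t,\mu}$ like $\hat M_{t,\mu}$, with $h$ in place of $\hat h$. Let $Q_\mu(z)=\prod_{1\le j<\mu}(z-z_j)/(1-z_j)$. Then $Q_\mu(1)=1$, and $\|Q_\mu\|\ge1$ because the leading coefficient is at least $1$.

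\begin{lemma}\label{lem2}
Fix finite integers $1\le\mu\le m$, $\mu'\ge\mu$ and $l\in\mathbb Z$. Uniformly over polynomials $Q$ of degree less than $\mu$,
\begin{align}
h_{t+l}&=\alpha+\sum_{j\le\mu}a_j(t)z_j^l+o(\varepsilon_\mu(t)),\label{exp}\\
\max_{j\le\mu}|a_j(t)Q(z_j)|&\le C\|M_{t,\mu}Q\|+o(\varepsilon_\mu(t))\|Q\|,\label{Ma}\\
|a_\mu(t)|&\le C\sigma(M_{t,\mu})+o(\varepsilon_\mu(t)),\label{Mb}\\
\|M_{t,\mu'}Q_\mu\|&\le C|a_\mu(t)|+o(\varepsilon_\mu(t)).\label{Mc}
\end{align}
\end{lemma}

\begin{proof}
Terms of index $j>\mu$ are $o(\varepsilon_\mu(t))$. So (H2), or (H1) together with the uniform convergence theorem for $B$, gives
\[
\Gamma(t+v)-\Gamma(t)=\alpha v+\sum_{j\le\mu}a_j(t)\frac{1-z_j^v}{1-z_j}+o(\varepsilon_\mu(t))
\]
locally uniformly in $v\in\mathbb R$. The main terms are continuous in $v$, so the jumps of $\Gamma$ near $t$ are $o(\varepsilon_\mu(t))$. With \eqref{jumps}, this proves \eqref{exp}.

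Let $W=(z_j^i)_{0\le i<\mu,\,1\le j\le\mu}$, an invertible Vandermonde matrix. By \eqref{exp},
\[
M_{t,\mu}=W\operatorname{diag}\big(a_j(t)(1-z_j)z_j^{-2\mu}\big)W^\top+o(\varepsilon_\mu(t)).
\]
Since $W^\top Q=(Q(z_j))_j$, we obtain \eqref{Ma}. Inequality \eqref{Mb} follows, because eventually $|a_j(t)|\ge|a_\mu(t)|$ for $j\le\mu$, and $\max_j|Q(z_j)|\ge c\|Q\|$. Finally, the $i$-th coordinate of $M_{t,\mu'}Q_\mu$ is
\[
\sum_{j\le\mu}a_j(t)(1-z_j)z_j^{i-2\mu'}Q_\mu(z_j)+o(\varepsilon_\mu(t)),
\]
and $Q_\mu(z_j)=0$ for $j<\mu$. This gives \eqref{Mc}.
\end{proof}

We shall also use the following bound, in which $\|\cdot\|$ is the operator norm:
\begin{equation}\label{weyl}
|\sigma(\hat M_{t,\mu})-\sigma(M_{t,\mu})|\le\|\hat M_{t,\mu}-M_{t,\mu}\|\le2\mu\max_{t-2\mu\le i<t}|D_i|.
\end{equation}

\begin{lemma}\label{lem3}
Under {\rm(H1)} or {\rm(H2)}, $T-t_n=\OP(1)$ and $\mu_T=\OP(1)$.
\end{lemma}

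\begin{proof}
By \eqref{start}, we may work on the event $|T_0-t_n^0|\le1$, on which $T>t_n^0$.

\emph{The rule does not stop early.} Only (H1) needs an argument. Let $L\ge1$ be an integer and $t_n^0\le t\le t_n^*-L$. By \eqref{Mb}, there is $c'>0$ such that, for large $n$, $\sigma(M_{t,\mu})\ge c'|B(e^t)|$ for all such $t$ and all $\mu\le m$. Suppose that
\[
N_t\ge n_t/2\qquad\text{and}\qquad |D_i|\le c'|B(e^t)|/(4m)\ \text{ for }t-2m\le i<t.
\]
Then \eqref{weyl} gives $\sqrt{N_t}\,\sigma(\hat M_{t,\mu})\ge c'x_t/\sqrt8$ for all $\mu\le m$. By \eqref{xt}, this exceeds $1$ if $L$ is large. Lemma~\ref{lem1}(i) and Chebyshev's inequality therefore give $\PP(T=t)\le C/x_t^2+C/n_t\le C/x_t^2$. Summing over $t$ with \eqref{xt},
\[
\limsup_n\PP(T\le t_n-L)\le Ce^{-2\tau_mL}.
\]

\emph{The rule does not stop late when $m<\infty$.} Fix integers $L,J\ge1$, and consider the levels $t^{(j)}=t_n+L+2mj$ for $0\le j\le J$. At $t=t^{(j)}$ with $j\ge1$, we have $\mu_t=m$ and, for large $n$,
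\[
\sqrt{n_t}\,\sigma(M_{t,m})\le\sqrt{n_t}\,\|M_{t,m}Q_m\|\le1/4 .
\]
Under (H1), this follows from \eqref{Mc} and \eqref{xt} once $L$ is large, with $L$ not depending on $J$. Under (H2), it follows from \eqref{Mc} because $a_m\equiv0$.

Apply Lemma~\ref{lem1}(ii) at level $t^{(0)}$ with $d=2mJ$, together with Lindeberg's theorem. Every subsequence has a further subsequence along which the variables $\sqrt{n_{i+1}}\,D_i$, $t^{(0)}\le i<t^{(J)}$, converge jointly to independent centred normal variables with variances at most $\alpha$.

Suppose that these variables are all less than $1/(4m)$ in absolute value on some block $t^{(j-1)}\le i<t^{(j)}$. Then \eqref{weyl} gives $\sqrt{n_t}\,\sigma(\hat M_{t,m})\le3/4$ at $t=t^{(j)}$. Since $N_t/n_t\to1$ in probability, it follows that
\[
\limsup_n\PP(T>t^{(J)})\le(1-\pi)^J,\qquad \pi=\PP\big(|\mathcal N(0,\alpha)|<1/(4m)\big)^{2m}>0.
\]

\emph{The rule does not stop late when $m=\infty$.} Here (H2) holds. Fix $l\ge\nu+2$ and let $t=T_0+2l$, so that $\mu_t=l$. Since $a_{\nu+1}\equiv0$ and $N_t\le k$, \eqref{Mc} gives $\sqrt{N_t}\,\|M_{t,l}Q_{\nu+1}\|\to0$. Since $Q_{\nu+1}$ has degree $\nu$,
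\[
\|(\hat M_{t,l}-M_{t,l})Q_{\nu+1}\|\le C\sum_{i=T_0}^{T_0+l+\nu}|D_i|,
\]
where $C$ does not depend on $l$. Thus, with probability tending to one,
\[
\sqrt{N_t}\,\sigma(\hat M_{t,l})\le\frac12+C\sqrt{2n_{t_n^0-1+2l}}\sum_{i=t_n^0-1}^{t_n^0+1+l+\nu}|\tilde D_i|.
\]
By Lemma~\ref{lem1}(i) and \eqref{ratio}, the last term has expectation at most $Ce^{-\alpha l/4}$, with $C$ again independent of $l$. Markov's inequality gives $\limsup_n\PP(T>T_0+2l)\le2Ce^{-\alpha l/4}$. Hence $T-T_0$ and $\mu_T$ are $\OP(1)$.
\end{proof}

\subsection{Limit law and length}

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}, for complete and censored data]
Fix an integer $j_0$ and a finite $1\le\mu\le m$. Put $t=t_n+j_0$ and
\[
E_n=\{T=t,\ \mu_T=\mu\}.
\]
By Lemma~\ref{lem3}, a fixed finite number of these disjoint events carries all but an arbitrarily small probability for large $n$. It therefore suffices to prove the assertions on $E_n$, the limit law being understood as
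\begin{equation}\label{goal}
\PP(E_n\cap\{\LL_m(\alpha)\le x\})-\PP(E_n)\,\PP(\chi_1^2\le x)\to0,\qquad x>0.
\end{equation}
Define $N,Q,P,K$ and $\psi_i$ with the non-random pair $(t,\mu)$. The event $E_n$ and the vector $p=(p_l)$ are $\mathcal F_t$-measurable. Below, $\OP$ and $\oP$ refer to variables multiplied by $\one_{E_n}$. We have $n_t\asymp n_{t_n}\to\infty$, $N/n_t\to1$ in probability, $\PP(N_{t+2\mu}=0)\to0$, and $N\le k$ on $E_n$.

\medskip
\emph{Step 1: the bias is negligible.} Write $M=M_{t,\mu}$ and $\hat M=\hat M_{t,\mu}$. By Lemma~\ref{lem1}(i) and \eqref{weyl}, $\sqrt N\|\hat M-M\|=\OP(1)$. The stopping rule then gives $\sqrt N\sigma(M)=\OP(1)$, and \eqref{Mb} yields
\begin{equation}\label{eps}
\sqrt N\,\varepsilon_\mu(t)=\OP(1).
\end{equation}
By \eqref{Mc} and \eqref{eps}, the criterion \eqref{ridge} is $\OP(1)$ at the admissible polynomial $Q_\mu$. It is therefore $\OP(1)$ at its minimizer $Q$. Hence $\|Q\|$, $\|p\|$ and $\sqrt N\|MQ\|$ are $\OP(1)$.

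Let $j\le\mu$ be such that $a_j\not\equiv0$, and put $y_j=\sqrt N|a_j(t)|$. We have $|Q(z_j)|=\OP(1)$, and $y_j|Q(z_j)|=\OP(1)$ by \eqref{Ma} and \eqref{eps}. Together these give
\[
y_jQ(z_j)^2\le\OP(1)\min(y_j,1/y_j).
\]
By regular variation, $t^{-1}\log|a_j(t)|\to\log z_j$. Also $\log\hat z=t^{-1}\log|a_j(t)|-t^{-1}\log y_j$. As $\hat z$ and $z_j$ lie in $(0,1]$,
\[
|\hat z-z_j|\le|\log\hat z-\log z_j|\le t^{-1}|\log y_j|+o(1).
\]
Both $\min(y,1/y)$ and $\min(y,1/y)|\log y|$ are at most $1$ for $y>0$, and $t\to\infty$. Multiplying the last two displays gives $y_j|P(z_j)|=\oP(1)$. By \eqref{exp} and \eqref{eps},
\begin{equation}\label{bias}
\sqrt N\sum_lp_l(h_{t+l}-\alpha)=\sum_{j\le\mu}\sqrt N\,a_j(t)P(z_j)+\oP(1)=\oP(1).
\end{equation}

\emph{Step 2: the self-normalized sum.} Write $\psi_i=\psi_i(\alpha)$, $S_1=\sum_i\psi_i$ and $S_2=\sum_i\psi_i^2$. We use Lemma~\ref{lem1}(ii) with $d=2\mu$. By the definition of $K$,
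\begin{equation}\label{sums}
\sum_i\delta_iK(V_i)=N\sum_lp_l\hat h_{t+l},\qquad \sum_i\phi_i=\int_0^{2\mu}K(v)R(v)\,dv=NP(1)=N(1-\hat z).
\end{equation}
So $S_1=N\sum_lp_l(\hat h_{t+l}-\alpha)$. By \eqref{bias} and \eqref{lin},
\[
N^{-1/2}S_1=N^{-1/2}\sum_ip^\top\zeta_i+\oP(1).
\]
For an index $i$ with $V_i>0$, the difference $\psi_i-p^\top\zeta_i$ is the sum over $l$ of $p_l$ times
\[
\int_{(l,l+1]}\Big(\frac NR-g\Big)\big(\delta_i\one\{V_i\in dv\}-\alpha\one\{V_i\ge v\}dv\big)
+\int_{(l,l+1]}g\,\one\{V_i\ge v\}\big(\Lambda(t+dv)-\alpha\,dv\big).
\]
The first integral is $\oP(1)$ uniformly in $i$, by \eqref{lin}. In the second, $g$ is monotone and bounded, so the integrand has uniformly bounded variation. Integration by parts and \eqref{Lam} show that this integral is $o(1)$ uniformly in $i$. For the other indices, $\psi_i=0$ and $\zeta_i=0$. Hence, by the conditional law of large numbers,
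\[
\max_i|\psi_i|=\OP(1),\qquad S_2/N=p^\top\Sigma_tp+\oP(1).
\]
Next, $\|p\|\ge c\|Q\|^2\ge c/\mu$. The first inequality holds by homogeneity and compactness, since $(z-z_0)Q(z)^2$ is a non-zero polynomial whenever $\|Q\|=1$ and $z_0\in[0,1]$. The second follows from $Q(1)=1$. Thus $p^\top\Sigma_tp$ is bounded away from $0$, and
\[
S_1/\sqrt{S_2}=U_n+\oP(1),\qquad U_n=(Np^\top\Sigma_tp)^{-1/2}\sum_ip^\top\zeta_i.
\]
Given $\mathcal F_t$, the $N$ variables $p^\top\zeta_i/(p^\top\Sigma_tp)^{1/2}$ are iid, centred, of variance one and bounded by a constant. With $\Phi$ the standard normal cdf, the Berry--Esseen theorem gives
\begin{equation}\label{BE}
\sup_x|\PP(U_n\le x\mid\mathcal F_t)-\Phi(x)|\le CN^{-1/2}.
\end{equation}

\emph{Step 3: the tilting.} For every probability vector $w$ and all real $b_1,\dots,b_n$, Jensen's inequality gives
\begin{equation}\label{gibbs}
\DD(w)\ge\sum_iw_ib_i-\log\Big(\frac1n\sum_ie^{b_i}\Big),
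\end{equation}
with equality when $w_i\propto e^{b_i}$. Let $f(\lambda)=\sum_i(e^{\lambda\psi_i}-1)$. Then $f(0)=0$, $f'(0)=S_1$, and $f''(\lambda)=S_2(1+\oP(1))$ uniformly for $|\lambda|\le N^{-1/4}$. Since $S_1/S_2=\OP(N^{-1/2})$, outside an event of vanishing probability $f'$ has a zero $\hat\lambda=-(S_1/S_2)(1+\oP(1))$, and
\[
f(\hat\lambda)=-S_1^2/(2S_2)+\oP(1).
\]
The weights $w_i\propto e^{\hat\lambda\psi_i}$ satisfy the constraint in \eqref{stat}. They are optimal, by \eqref{gibbs} with $b_i=\hat\lambda\psi_i$. Therefore
\[
\LL_m(\alpha)=-2n\log\{1+f(\hat\lambda)/n\}=U_n^2+\oP(1).
\]
Since $E_n\in\mathcal F_t$, \eqref{BE} gives \eqref{goal}. This proves Theorem~\ref{th1}.

\medskip
\emph{Step 4: the length.} Let $\mathcal W$ be the compact convex set of probability vectors with $2n\DD(w)\le q_\theta$. Consider numbers $b_i$ that vanish when $V_i=0$ and satisfy $|b_i|\le N^{-1/2}$. Apply \eqref{gibbs} to $b$ and to $-b$, and use $\log(1+x)\le x$ together with $e^x-1\le x+x^2$ for $|x|\le1$. This gives
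\[
\Big|n\sum_iw_ib_i-\sum_ib_i\Big|\le1+q_\theta/2,\qquad w\in\mathcal W.
\]
We apply this bound to rescaled versions of $(\psi_i)$ and $(\phi_i)$, whose largest entries in absolute value are $\OP(1)$. With \eqref{sums} and Step~2, we obtain, uniformly over $\mathcal W$,
\[
n\sum_iw_i\psi_i=\OP(\sqrt N),\qquad n\sum_iw_i\phi_i=N(1-\hat z)+\OP(\sqrt N).
\]
Moreover, $1-\hat z\ge c$ outside an event of vanishing probability. Indeed, along the $n$ with $t_n=t_n^*$, we have $\log N/(2t)\to\tau_m$ in probability, because $x_t\asymp1$. Along the $n$ with $t_n=t_n^0$, we have $\log N/\log k\to1$ in probability, $\log k\ge c\log n$ by assumption, and $t\le C\log n$ by \eqref{ratio}.

Since $\psi_i(a)=\psi_i-(a-\alpha)\phi_i$, the region $I_m(\theta)$ is then the image of $\mathcal W$ under the continuous map
\[
w\mapsto\alpha+\frac{\sum_iw_i\psi_i}{\sum_iw_i\phi_i}.
\]
It is thus a compact interval of length $\OP(N^{-1/2})$, and \eqref{ntn} gives Theorem~\ref{th2}.

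Finally, suppose that $\log k=o(\log n)$. Then $t\ge c\log n$ by \eqref{ratio}, so every $y_j$ tends to $0$. Hence \eqref{bias} also holds with $\hat z$ replaced by $0$, and Steps 2--4 apply with $P(1)=1$. This proves the remark after Theorem~\ref{th2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor} and end of the proof of Theorem~\ref{th3}]
Put $f(x)=\log\{x^\alpha\bar F(x)\}$. By \citet[Theorem~2.3.9 and Appendix~B.2]{dHF}, condition \eqref{so} is equivalent to
\begin{equation}\label{soF}
\lim_{u\to\infty}\frac{f(ux)-f(u)}{\alpha^2A(1/\bar F(u))}=\frac{x^{\alpha\rho}-1}{\alpha\rho},
\end{equation}
the convergence is locally uniform in $x>0$, and $|A|\in\mathcal R_\rho$.

(a) Take $u=u_n$ in \eqref{soF}, and note that $\bar F(u_n)\sim k/n$.

(b) When $\rho<0$, \eqref{soF} implies that $f$ has a finite limit $c_0$ and that $f(u)-c_0\sim\alpha A(1/\bar F(u))/\rho$ \citep[Theorem~B.2.2]{dHF}. This is $(\mathrm E_1)$ with $B=f-c_0$. If $\sqrt k\,A(n/k)\to0$, then $x_{t_n^0}\asymp\sqrt k\,|A(n/k)|\to0$. By \eqref{xt} and the bound $x_{t+1}/x_t\ge c$, we get $t_n^0-t_n^*\to\infty$. Hence $kr_n^2\asymp n_{t_n^0}/n_{t_n^*}\to0$.

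The remaining arguments allow censoring.

(c) By \eqref{ratio}, $\bar H(e^t)B(e^t)^2\ge e^{-Ct}$ for large $t$. So $t_n^*\ge c\log n$, and $r_n^{-2}\asymp n_{t_n^*}=O(n^{1-c'})$ for some $c'>0$. For $k=\lfloor n/\log n\rfloor$ we thus have $k^{-1/2}=o(r_n)$, and Theorems~\ref{th1} and~\ref{th2} apply under (H1).

(d) If $k\le n^{1-\epsilon}$, then \eqref{ratio} gives $u_n\ge n^c$ for large $n$. Choose $\nu$ with $c\tau_{\nu+1}\ge1/2$. The expression in braces in (H2) is then $O(u_n^{-\tau_{\nu+1}})=O(n^{-1/2})$, locally uniformly in $x$. So (H2) holds with $m=\infty$.

Lastly, let $\bar G\in\mathcal R_{-\beta}$. Taking logarithms in $x_{t_n^*}\asymp1$ gives $t_n^*\sim\log n/(\alpha+\beta+2\tau_m)$. Since $\log r_n\sim-\tau_mt_n^*$, the formula for $r_n$ follows.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{th4}]
Suppose that the conclusion fails. By validity, for each $F$ of the stated form and each $\xi>0$, there are then infinitely many $n$ such that
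\begin{equation}\label{short}
\PP_F\big(\alpha(F)\in J_n,\ |J_n|<\ell_n(F,\xi)\big)\ge\theta+\eta/2.
\end{equation}
In this proof, $n_0<n_1<\cdots$ denote sample sizes. We construct triples $(F_i,\xi_i,n_i)$ satisfying \eqref{short}, and a distribution $F_\infty\in\mathcal C$, with the following properties.
\begin{itemize}
\item[\textbf{C1}:] $|\alpha(F_\infty)-\alpha(F_i)|\ge\ell_{n_i}(F_i,\xi_i)$.
\item[\textbf{C2}:] The total variation distance between the laws of $n_i$ observations under $F_i$ and under $F_\infty$ tends to $0$.
\end{itemize}
Together with \eqref{short}, they give $\limsup_i\PP_{F_\infty}(\alpha(F_\infty)\in J_{n_i})\le1-\theta-\eta/2$, which contradicts validity at $F_\infty$. We write $\Gamma_i(s)=-\log\bar F_i(e^s)$ and $\bar H_i=\bar F_i\bar G$.

\medskip
\emph{Construction for (i) and (ii).} Start from a continuous $F_0\in\mathcal C$, with index $\alpha_0$, and put
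\[
\Gamma_{i+1}(s)=\Gamma_i(s)+\omega_i\{\Gamma_0(s)-\Gamma_0(s_i)\}_+,\qquad \Gamma_\infty=\lim_i\Gamma_i,
\]
where
\begin{align*}
\text{in case (i):}&\quad \xi_i=2^{-i}\alpha_0,&s_i&=t^*_{n_i}(F_i),&\omega_i&=2^{-i}r_{n_i}(F_i);\\
\text{in case (ii):}&\quad \xi_i=2^{-i-2},&s_i&=6\xi_i\alpha_0^{-1}\log n_i,&\omega_i&=\alpha_0^{-1}n_i^{\xi_i-1/2}.
\end{align*}
At each stage we take $n_i$ satisfying \eqref{short}, and so large that $\omega_0\le\eta/2$, $\omega_i\le\omega_{i-1}/2$ and $s_i\ge s_{i-1}+1$. For large $x$, $\bar F_i(x)$ is a constant multiple of $\bar F_0(x)^{b_i}$, where $b_i=1+\sum_{j<i}\omega_j\le1+\eta$. So $F_i$ belongs to $\mathcal C$ and has the stated form, and the induction can continue.

In the limit,
\[
\Gamma_\infty(s)=b_\infty\Gamma_0(s)-\sum_i\omega_i\Gamma_0(s_i)+\Omega(s),\qquad
\Omega(s)=\sum_{i:\,s_i>s}\omega_i\{\Gamma_0(s_i)-\Gamma_0(s)\}.
\]
The series converge because $\Gamma_0(s)=O(s)$ and, by the bounds below, $\omega_i$ decays at least exponentially in $s_i$.

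In case (i), let $B_0$ be the last term in the expansion of $F_0$. Then $\omega_i\le2^{1-i}|B_0(e^{s_i})|$. For large $s$ and $s_i>s$, we have $\Gamma_0(s_i)-\Gamma_0(s)\le\alpha_0(s_i-s)+1$, and Potter's bound gives $|B_0(e^{s_i})|\le2|B_0(e^s)|e^{-\tau_m(s_i-s)/2}$. Hence
\[
0\le\Omega(s)\le C|B_0(e^s)|\sum_{i:\,s_i>s}2^{-i}=o(|B_0(e^s)|),
\]
and $F_\infty$ satisfies $(\mathrm E_m)$.

In case (ii), $\alpha_0\omega_i\le n_i^{-1/4}=\exp\{-\alpha_0s_i/(24\xi_i)\}$ and $\xi_i\to0$. So $\Omega(s)=O(e^{-\tau s})$ for every $\tau>0$, and $F_\infty$ satisfies $(\mathrm E_\infty)$.

In both cases, $\alpha(F_\infty)-\alpha(F_i)\ge\alpha_0\omega_i=\ell_{n_i}(F_i,\xi_i)$, which is C1.

For C2, note that $\varphi=d\Gamma_\infty/d\Gamma_i$ equals $1$ up to $s_i$ and lies in $[1,1+2\omega_i]$ beyond. The log-likelihood ratio of $F_i$ to $F_\infty$ for one observation $(Z,\delta)$ is
\[
-\delta\log\varphi(\log Z)+\int_{-\infty}^{\log Z}(\varphi-1)\,d\Gamma_i.
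\]
The Kullback--Leibler divergence for $n_i$ observations is therefore
\[
n_i\int_{s_i}^\infty(\varphi-1-\log\varphi)\,\bar H_i(e^s)\,d\Gamma_i(s)\le2n_i\omega_i^2\bar H_i(e^{s_i}).
\]
In case (i), $n_i\bar H_i(e^t)b_i^2B_0(e^t)^2$ is less than $1$ at $t=s_i+1$. By regular variation and \eqref{dom}, it is at most $C$ at $t=s_i$, uniformly in $b_i\in[1,2]$. The divergence is thus $O(4^{-i})$. In case (ii), for large $i$ we have $\bar H_i(e^{s_i})\le\bar F_0(e^{s_i})\le e^{-\alpha_0s_i/2}=n_i^{-3\xi_i}$. The divergence is then at most $2\alpha_0^{-2}e^{-\alpha_0s_i/6}$, which tends to $0$. Pinsker's inequality gives C2 in both cases.

\medskip
\emph{Construction for (iii).} We use distributions on $[1,\infty)$. Given $1=s_0<s_1<\cdots$, define for $s>0$
\[
\Gamma_i'(s)=1+2^{-i}+\sum_{j=0}^i2^{-j}\min(1,s_j/s),\qquad
\Gamma_\infty'(s)=1+\sum_{j=0}^\infty2^{-j}\min(1,s_j/s).
\]
The tail indices are $1+2^{-i}$ and $1$. For each of these distributions, $\omega(s)=\Gamma'(s)-\alpha$ is positive and decreases to $0$, while $s\,\omega(s)$ is non-decreasing. So $\omega(s+v)/\omega(s)\to1$ locally uniformly in $v$. This gives \eqref{soF} with $\rho=0$, and all these distributions belong to $\mathcal C$.

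The distribution $F_i$ depends only on $s_0,\dots,s_i$. Take $\xi_i=2^{-i}$, choose $n_i$ satisfying \eqref{short}, and then choose $s_{i+1}$ with $n_ie^{-s_{i+1}}\le2^{-i}$. Property C1 is clear. The distributions $F_i$ and $F_\infty$ coincide up to $e^{s_{i+1}}$, and their mass beyond this point is at most $e^{-s_{i+1}}$. The distance in C2 is therefore at most $2^{-i}$.
\end{proof}

\end{document}
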